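# Reducing a positive definite pencil to bidiagonal form with high relative accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ and $B$ be real symmetric positive definite $n\times n$ matrices. The usual way to compute the eigenvalues of $B-\lambda A$, or the matrix $Af(A^{-1}B)$, goes through a tridiagonal or bidiagonal form. This reduction can destroy eigenvalues that the data determine accurately, and the known general remedies are iterative. We show that a direct reduction can avoid the loss. We give a randomized algorithm that produces a bidiagonal form in $O(n^3)$ operations, a number independent of the unit roundoff $u$. In floating-point arithmetic without underflow or overflow, and with probability at least $1-\delta$, the result is exact for two matrices within a factor $1\pm\varepsilon$ of $A$ and $B$ in the Loewner order, provided that $\varepsilon=\operatorname{poly}(n,1/\delta)\,\kappa u$ is small. Here $\kappa$ measures the conditioning of $A$ and $B$ after each has been scaled to unit diagonal. This is the form of the error bound for Jacobi's method, although our polynomial has a much higher degree.

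## 1 Introduction

Let $A,B\in\mathbb R^{n\times n}$ be symmetric positive definite, and let $f$ be a real function defined at the eigenvalues $\lambda_1\le\dots\le\lambda_n$ of the pencil $B-\lambda A$. The matrix

$$\varphi(A,B):=Af(A^{-1}B)$$

is a weighted geometric mean for $f(x)=x^t$ and a Riemannian logarithm for $f(x)=\log x$.

Bini, Fasi, and Iannazzo (2025) recommend evaluating $\varphi(A,B)$ from the Cholesky factorization $A=R_A^TR_A$ and the Schur decomposition of $R_A^{-T}BR_A^{-1}$. Their error bound grows with the condition number $\mu(A)=\|A\|\|A^{-1}\|$, but for moderate $n$ the errors that they measure depend only on $\mu(B)$. Bini and Iannazzo (2027) report further gains from the singular value decomposition of the quotient of the two Cholesky factors. In their standard implementations, both decompositions start with a direct reduction to a condensed form. We ask how much accuracy such a reduction must lose.

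The natural benchmark is the scaled condition number

$$\mu_s(A):=\|D^{1/2}A^{-1}D^{1/2}\|,\qquad D=\operatorname{diag}(a_{11},\dots,a_{nn}).$$

It satisfies $1\le\mu_s(A)\le\mu(A)$, and it stays bounded on graded matrices for which $\mu(A)$ is arbitrarily large. If $\mu_s(A),\mu_s(B)\le\kappa$, rounding the entries of $A$ and $B$ changes each $\lambda_i$ by a relative amount $O(n\kappa u)$, where $u$ is the unit roundoff.

Demmel and Veselić (1992) proved that, for a single matrix, Jacobi's method attains a relative error proportional to $\kappa u$. They contrasted it with all methods that first tridiagonalize. The extensions to pencils by Drmač (1998) and to rank-revealing decompositions by Demmel et al. (1999) also end with a Jacobi iteration, and Detherage and Shah (2025) analyze that iteration with random pivots.

The difficulty lies in the reduction alone, because the singular values of a bidiagonal matrix can be computed to high relative accuracy (Demmel and Kahan, 1990). Barlow (2002) designed a bidiagonalization with improved error bounds. Drmač (2017) found experimentally that preconditioning by a pivoted QR factorization gives Jacobi-like accuracy. Koev (2005) obtained a provably accurate reduction for totally nonnegative matrices in factored form. To our knowledge, no direct reduction has been proved to have the accuracy of Jacobi's method on general positive definite matrices, even for $A=I$; see the survey by Drmač (2020).

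Our main result provides such a reduction. We write $\widetilde A\approx_\varepsilon A$ if $|x^T(\widetilde A-A)x|\le\varepsilon\,x^TAx$ for all $x$.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $A,B\in\mathbb R^{n\times n}$ be symmetric positive definite, let $\kappa\ge\max\{\mu_s(A),\mu_s(B)\}$ and $0<\delta<1$, and suppose that*

$$\eta:=C_0\,n^{45}\delta^{-8}\kappa u\le 1/10. \tag{1.1}$$

*Algorithm 2 performs $O(n^3)$ operations. In the floating-point model of Section 4.1, with probability at least $1-\delta$, it returns matrices $R_A$ and $P$ and a lower bidiagonal matrix $J$ with the following properties.*

*(a) We have $R_A^TR_A\approx_\eta A$, and there is a matrix $\widetilde P$ with $\|\widetilde P-P\|\le\eta$ such that*

$$\widetilde A:=R_A^T\widetilde P\widetilde P^TR_A\approx_{2\eta}A,\qquad \widetilde B:=R_A^T\widetilde P\,J^TJ\,\widetilde P^TR_A\approx_{2\eta}B .$$

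*(b) The eigenvalues $\widetilde\lambda_1\le\dots\le\widetilde\lambda_n$ of $J^TJ$ satisfy $|\widetilde\lambda_i-\lambda_i|\le5\eta\lambda_i$.*

*(c) If $f$ is differentiable on $[\lambda_1/2,2\lambda_n]$ and $|f(x)|+|xf'(x)|\le L$ there, then the matrix $S:=R_A^TPf(J^TJ)P^TR_A$ satisfies*

$$\|A^{-1/2}(S-\varphi(A,B))A^{-1/2}\|=O(n\eta L).$$

Neither $\mu(A)$ nor $\mu(B)$ appears in (1.1), and no term of higher order in $u$ is neglected. Thus $\log_2\kappa+O(\log(n/\delta))$ guard bits suffice, however the two matrices are graded. For $A=I$, the matrix $J^TJ$ is a factored tridiagonal form of $B$. For any diagonal $A$ one may take $\kappa=\mu(B)$. Part (c) measures the effect of the reduction only, since $S$ is defined exactly from the computed factors.

The exponent in (1.1) comes from crude probabilistic estimates, and it makes Theorem 1 uninformative in double precision. The underlying deterministic bound, Theorem 6, is $O(n^3\rho u)$ for a growth factor $\rho$.

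In exact arithmetic our algorithm computes a bidiagonalization of a matrix quotient, as does the method of Golub, Sølna, and Van Dooren (2000). What is different is the way the unreduced part is stored. At each step we restrict both quadratic forms to a hyperplane by combining adjacent basis vectors, as in Neville elimination. We prove that one initial random congruence keeps all these bases well conditioned for both forms.

Several tools are borrowed. The mixed error analysis of recurrences follows Fernando and Parlett (1994), and the omission of one chosen equation resembles the twisted factorizations of Parlett and Dhillon (1997). Randomness is used in place of pivoting by Parker (1995) and by Sankar, Spielman, and Teng (2006), and to open spectral gaps by Banks et al. (2023).

Section 2 fixes the notation, and Section 3 contains the perturbation theory. Section 4 presents the algorithms and proves Theorem 1. Section 5 lists what remains open.

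## 2 Preliminaries

We denote the 2-norm by $\|\cdot\|$, the entrywise absolute value by $|\cdot|$, and the coordinate vectors by $e_j$. We set $\|x\|_A=(x^TAx)^{1/2}$ and use the same symbol for the induced matrix norm. The symbol $O(t)$ stands for a scalar, vector, or matrix whose norm is at most an absolute constant times $t$. "Sufficiently small" means smaller than a suitable absolute constant.

For matrices $M$ and $N$ of full column rank, define

$$\chi(M,N):=\max_{x\ne0}\frac{\sum_j\|Me_j\|\,(|N||x|)_j}{\|MNx\|},\qquad \chi(M):=\chi(M,I).$$

These numbers are at least 1, and $\chi(M)$ is invariant under column scaling. Three consequences of the definition will be used:

$$\chi(M,N)\le\chi(M)\chi(MN), \tag{2.1}$$

$$\|\Delta e_i\|\le\varepsilon\sum_j\|Me_j\||n_{ji}|\ \text{ for all } i\quad\Longrightarrow\quad\|\Delta x\|\le\varepsilon\chi(M,N)\|MNx\|\ \text{ for all } x, \tag{2.2}$$

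$$a\|Mx\|\le\|M'x\|\le b\|Mx\|\ \text{ for all } x\quad\Longrightarrow\quad\chi(M',N)\le(b/a)\chi(M,N). \tag{2.3}$$

We also use the *scaling property* of bidiagonal matrices. Suppose that the entries of an $n\times n$ bidiagonal matrix $J$ are multiplied by factors $1+O(\varepsilon)$, with $n\varepsilon$ sufficiently small. Then the result equals $D_1JD_2^{-1}$, where $D_1$ and $D_2$ are diagonal and equal to $I+O(n\varepsilon)$. Their entries are found one at a time by following the two diagonals of $J$.

For a vector $y$, let

$$\mathcal K_k(A,B,y):=\operatorname{span}\{(A^{-1}B)^jy:0\le j<k\},$$

and let $\mathcal S_k(A,B,y)$ be the $B$-orthogonal complement of $\mathcal K_{k-1}(A,B,y)$. We call $y$ *cyclic* if $\mathcal K_n=\mathbb R^n$. In that case $\dim\mathcal S_k=n-k+1$.

## 3 Conditioning

We first explain why it is not enough to tridiagonalize from a random starting vector. The entries of the tridiagonal matrix may fail to determine its eigenvalues.

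**Proposition 2.** *Let $T$ be an $n\times n$ symmetric tridiagonal matrix with one eigenvalue $\lambda_1\in[2^{3-n},1/2]$ and the others in $[1,2]$, at mutual distance at least $1/n$. Let $c_i$ be the first entry of a unit eigenvector for $\lambda_i$. If $|c_1|\ge\lambda_1$ and $|c_i|\ge n^{-2}$ for $i\ge2$, then $\mu_s(T)\ge1/(9n^8\lambda_1)$.*

*Proof.* Let $x$ be the unit eigenvector for $\lambda_1$, let $x_k$ be an entry of largest modulus, and put $\theta=(1-x_k^2)^{1/2}$. Since $T-(I-xx^T)$ is positive semidefinite, $t_{jj}\ge\theta^2$ for all $j$. Hence $\mu_s(T)\ge\sum_jt_{jj}x_j^2/\lambda_1\ge\theta^2/\lambda_1$. We show that $\theta\ge1/(3n^4)$.

Suppose that $k=n$. Expanding the identity $e_n^T(I-\frac23T)^{n-2}e_1=0$ in eigenvectors gives $|x_n|\lambda_1(2/3)^{n-2}\le(1/3)^{n-2}$. Thus $|x_n|\le1/2$ and $\theta^2\ge3/4$.

Suppose that $k<n$, and let $\Pi$ be the projector onto the first $k$ coordinates. Then

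$$\|T\Pi-\Pi T\|=|t_{k+1,k}|\le\|(T-\lambda_1I)e_k\|\le2\theta .$$

In the eigenbasis of $T$, the off-diagonal part of each row of $\Pi$ therefore has norm at most $2n\theta$. In that basis $\Pi c=c$, so $1-\Pi_{ii}\le2n^3\theta$ for $i\ge2$. Moreover $1-\Pi_{11}\le\theta^2$. Taking the trace of $I-\Pi$ gives $1\le3n^4\theta$. ∎

Take a diagonal matrix with such a spectrum and $\lambda_1=2^{3-n}$. Its scaled condition number is 1. For a uniformly random starting vector, its tridiagonal form satisfies the hypotheses with probability $1-O(n^{-1/2})$. An exponentially small relative change of the diagonal then makes $T$ singular. This is why we keep the condensed form factored.

The next lemma is a standard type of relative perturbation bound; compare Li (1998).

**Lemma 3.** *Let $\widetilde A\approx_\varepsilon A$ and $\widetilde B\approx_\varepsilon B$, with $\varepsilon\le1/4$. Let $V^TAV=I$ and $V^TBV=\Lambda=\operatorname{diag}(\lambda_i)$, with the $\lambda_i$ in nondecreasing order, and define $\widetilde V$ and $\widetilde\Lambda$ in the same way. Put $M=V^{-1}\widetilde V$ and $M'=\Lambda^{1/2}M\widetilde\Lambda^{-1/2}$. Then $\|M\|,\|M^{-1}\|\le2$, $M^{-T}=M+O(\varepsilon)$, and*

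$$\frac{1-\varepsilon}{1+\varepsilon}\le\frac{\widetilde\lambda_i}{\lambda_i}\le\frac{1+\varepsilon}{1-\varepsilon},\qquad |m_{ij}-m'_{ij}|=\bigl|1-(\lambda_i/\widetilde\lambda_j)^{1/2}\bigr|\,|m_{ij}|=O(\varepsilon). \tag{3.1}$$

*Proof.* The eigenvalue bound follows from the minimax principle. Writing $V^T\widetilde AV=I+E$, with $\|E\|\le\varepsilon$, we get $M^T(I+E)M=I$. This gives the norm bounds and $M^{-T}=M+O(\varepsilon)$. The same argument with $B$ gives $M'^{-T}=M'+O(\varepsilon)$.

Let $t=(\lambda_i/\widetilde\lambda_j)^{1/2}$. As $M'^{-T}=\Lambda^{-1/2}M^{-T}\widetilde\Lambda^{1/2}$, we have $t^{-1}(m_{ij}+O(\varepsilon))=tm_{ij}+O(\varepsilon)$. Hence $(1-t^2)m_{ij}=(1+t)O(\varepsilon)$. ∎

We now show that the subspaces $\mathcal S_k$ are stable in the two norms simultaneously. Only relative gaps enter the bound.

**Lemma 4.** *In the notation of Lemma 3, let $y=Vc\neq0$ and $\|\widetilde y-y\|_A\le\varepsilon\|y\|_A$. Suppose that $\lambda_{i+1}\ge(1+\gamma)\lambda_i$ and $|c_i|\ge\nu\|c\|$ for all $i$, where $0<\gamma,\nu\le1$. If $\theta:=n^4\varepsilon/(\gamma\nu)$ is sufficiently small, then $\widetilde y$ is cyclic for $(\widetilde A,\widetilde B)$, and there is a matrix $T$ such that*

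$$T\mathcal S_k(A,B,y)=\mathcal S_k(\widetilde A,\widetilde B,\widetilde y)\ \text{ for all } k,\qquad\|T-I\|_A=O(\theta),\qquad\|T-I\|_B=O(\theta).$$

*Proof.* By (3.1), $m_{ij}=O(\varepsilon/\gamma)$ for $i\ne j$. The columns of $M$ have norm $1+O(\varepsilon)$. After a choice of signs in $\widetilde V$, both $M$ and $M'$ therefore equal $I+O(n\varepsilon/\gamma)$.

Put $\widetilde c=\widetilde V^{-1}\widetilde y$ and $\varepsilon'=n\varepsilon/(\gamma\nu)$. The perturbation multiplies each of $c_i$, $\lambda_i$, and $\lambda_j-\lambda_i$ by a factor $1+O(\varepsilon')$. In particular, $\widetilde y$ is cyclic.

For $s=1,2$, consider the QR factorization with positive diagonal

$$K_s:=\Lambda^{s/2}[c,\Lambda c,\dots,\Lambda^{n-1}c]=U_sR_s .$$

The minor of $K_s$ on its first $k$ columns and on a set $\mathcal I$ of $k$ rows is

$$\prod_{i\in\mathcal I}\lambda_i^{s/2}c_i\prod_{i,j\in\mathcal I,\ i<j}(\lambda_j-\lambda_i),$$

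and the perturbation multiplies it by $1+O(n^2\varepsilon')$. The vector of all these minors is $r_{11}\cdots r_{kk}\,q_k$, where $r_{ii}$ is the $i$th diagonal entry of $R_s$ and $q_k$ is the exterior product of the first $k$ columns of $U_s$. Since $\|q_k\|=1$, each $r_{kk}$ changes by a factor $1+O(n^2\varepsilon')$ and each $q_k$ changes by $O(n^2\varepsilon')$. The identity $x^TU_se_k=\langle q_k,q_{k-1}\wedge x\rangle$ then shows that $\widetilde U_s=U_s+O(\theta)$.

Let $H=U_1^T\Lambda^{1/2}U_2$. From $\Lambda^{1/2}K_1=K_2$ we get $H^T=R_2R_1^{-1}$. From $\Lambda^{1/2}K_2e_k=K_1e_{k+1}$ we get $HR_2e_k=R_1e_{k+1}$ for $k<n$. Thus $H$ is lower bidiagonal, with

$$h_{kk}=(R_2)_{kk}/(R_1)_{kk},\qquad h_{k+1,k}=(R_1)_{k+1,k+1}/(R_2)_{kk}.$$

By the scaling property, $\widetilde HD_2=D_1H$ for diagonal matrices $D_1,D_2=I+O(\theta)$.

Set $T=\widetilde V\widetilde U_2D_2U_2^TV^{-1}$. Columns $k,\dots,n$ of $VU_2$ span $\mathcal S_k(A,B,y)$, so $T$ maps the subspaces as required. Finally,

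$$V^{-1}TV=M\widetilde U_2D_2U_2^T,\qquad\Lambda^{1/2}V^{-1}TV\Lambda^{-1/2}=M'\widetilde U_1D_1U_1^T,$$

and both matrices equal $I+O(\theta)$. ∎

## 4 The Cholesky–Neville algorithm

Let $A=F^TF$ and $B=G^TG$, and let $y\neq0$. Put $\ell=By$. The hyperplane $\ker\ell^T$ is $B$-orthogonal to $y$ and $A$-orthogonal to $A^{-1}\ell$. Choose the multiple $w$ of $A^{-1}\ell$ for which $y-w$ lies in the hyperplane. Then restrict both forms to the hyperplane, and repeat with $y-w$ in place of $y$.

This produces $B$-orthogonal vectors $y_1,\dots,y_n$ whose differences $w_k=y_k-y_{k+1}$, with $y_{n+1}=0$, are $A$-orthogonal. Let $a_k=\|w_k\|_A$ and $b_k=\|y_k\|_B$. For $x=\sum_k t_kw_k$ and $t_0=0$, we obtain

$$x^TAx=\sum_ka_k^2t_k^2,\qquad x^TBx=\sum_kb_k^2(t_k-t_{k-1})^2,$$

which is a bidiagonal form of the pencil. Algorithm 1 implements this construction.

> **Algorithm 1.** Reduction of a triangular pair to bidiagonal form.
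>
> **Input:** Nonsingular upper triangular $F,G\in\mathbb R^{n\times n}$ and a vector $y\neq0$.
>
> **Output:** A lower bidiagonal $J$ and an orthogonal $P$ such that $GF^{-1}=QJP^T$ for some orthogonal $Q$.
>
> Set $U:=I_n$. For $k=1,\dots,n$, with $m=n-k+1$:
>
> 1. $g:=Gy$, $\ b_k:=\|g\|$, $\ \ell:=G^Tg$.
> 2. $v:=F^{-1}(F^{-T}\ell)$, $\ \tau:=\ell^Ty/\ell^Tv$, $\ w:=\tau v$.
> 3. $r:=Fw$, $\ a_k:=\|r\|$, $\ Pe_k:=Ur/a_k$. If $m=1$, leave the loop.
> 4. Choose $p$ that maximizes $|\ell_p|(|y_p|+|w_p|)$. Set $h_j:=\ell_j(y_j-w_j)$ for $j\ne p$.
> 5. With $z_0=z_m=0$, set $z_i:=z_{i-1}+h_i$ for $i=1,\dots,p-1$, and $z_i:=z_{i+1}-h_{i+1}$ for $i=m-1,\dots,p$.
> 6. Let $N\in\mathbb R^{m\times(m-1)}$ have columns $e_i/\ell_i-e_{i+1}/\ell_{i+1}$. Compute the thin QR factorizations $FN=:U_FF'$ and $GN=:U_GG'$ by Givens rotations.
> 7. $U:=UU_F$, $\ F:=F'$, $\ G:=G'$, $\ y:=z=(z_1,\dots,z_{m-1})^T$.
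>
> Return $P$ and $J$, where $J_{kk}:=b_k/a_k$ and $J_{k+1,k}:=-b_{k+1}/a_k$.

The columns of $N$ span $\ker\ell^T$. Line 5 solves $Nz=y-w$ from both ends, leaving out the redundant equation $p$. We say that the algorithm *breaks down* if some $\ell$ has a zero entry.

The matrices $FN$ and $GN$ are upper Hessenberg, so each needs $m-1$ rotations. Apart from the work on $U$, Lines 1–3 cost $5m^2$ flops and Line 6 costs $8m^2$, to leading order. Hence $J$ costs $13n^3/3+O(n^2)$ flops. Accumulating $P$, with $U_F$ applied as a product of rotations, adds $4n^3$.

Algorithm 2 prepares the input at a further cost of $O(n^3)$ operations. Its random congruence $Z$ is close to the identity in the natural scalings of both $A$ and $B$.

> **Algorithm 2.** Randomized Cholesky–Neville algorithm.
>
> **Input:** Positive definite $A$ and $B$, and the number $\eta$ in (1.1).
>
> **Output:** The matrices $R_A$, $P$, and $J$ of Theorem 1.
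>
> 1. Let $\alpha_i$ and $\beta_i$ be the powers of two with $\alpha_i^2\le a_{ii}<4\alpha_i^2$ and $\beta_i^2\le b_{ii}<4\beta_i^2$. Permute $A$ and $B$ symmetrically so that $d_i:=\beta_i/\alpha_i$ is nondecreasing.
> 2. Compute the Cholesky factorizations $A=:R_A^TR_A$ and $B=:R_B^TR_B$.
> 3. Draw independent uniform variables $\omega_i\in[0,1]$, $\xi_i\in[-1,1]$, and $\zeta_{ij}\in[-\frac1{4n},\frac1{4n}]$.
> 4. $\Omega:=\operatorname{diag}(1+\eta\omega_i)$, $\ Z:=I+\bigl[\zeta_{ij}\min\{\alpha_j/\alpha_i,\beta_j/\beta_i\}\bigr]$.
> 5. Compute $R_AZ^{-1}=:U_AF$ and $\Omega^{1/2}R_BZ^{-1}=:U_BG$, by Gaussian elimination without pivoting followed by Householder QR factorization.
> 6. Apply Algorithm 1 to $F$, $G$, and $y:=Z(R_A^{-1}\xi)$, and replace its output $P$ by $U_AP$.
>
> Return $R_A$ with its columns in the original order, $P$, and $J$.

In the analysis we may assume that the permutation is the identity.

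### 4.1 Background results

We use the standard model of floating-point arithmetic: every arithmetic operation and square root has relative error at most $u$, and there is no underflow or overflow. The random variables are continuous and are rounded when first used. The rounding errors made after Line 3 of Algorithm 2 may depend on these variables in any way.

We need the following facts for matrices of order at most $n$. All references are to Higham (2002).

- A computed product $Mx$, or a computed solution of a triangular system with matrix $M$, is exact for $M+\Delta$ with $|\Delta|\le O(nu)|M|$ (Section 3.5 and Theorem 8.5).
- The computed triangular factor of $M$ is exact for $M+\Delta$, where $\|\Delta e_i\|=O(nu)\|Me_i\|$ for Givens QR and $\|\Delta e_i\|=O(n^2u)\|Me_i\|$ for Householder QR. Applying the same transformations to a vector has a relative error of the same order (Lemmas 19.3 and 19.9, Theorems 19.4 and 19.10).
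- Gaussian elimination without pivoting solves a diagonally dominant system with relative backward error $O(n^3u)$ in the $\infty$-norm (Theorems 9.5 and 9.9).
- If $n^2\mu_s(A)u$ is sufficiently small, the Cholesky factorization succeeds and $R_A^TR_A\approx_{\varepsilon}A$ with $\varepsilon=O(n^2\mu_s(A)u)$ (Theorems 10.5 and 10.7).

### 4.2 Rounding error analysis of Algorithm 1

From now on, the symbols in the algorithms denote computed quantities, with three exceptions. The matrix $N$ is defined exactly from the computed $\ell$. The matrices $U_F$, $U_G$, $U_A$, and $U_B$ are the exactly orthonormal factors given by the error analysis of the QR factorization. Finally, $\Omega$, $\xi$, and $Z$ are the unrounded random data.

The *growth factor* of a step is

$$\max\{\chi(F),\ \chi(G),\ \chi(F,N),\ \chi(G,N)\}.$$

When $m=1$, we regard $N$, $z$, $F'$, and $G'$ as empty, take $p=1$, and omit the last two terms.

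**Lemma 5.** *Consider step $k$, with $y\ne0$ and $\chi(F),\chi(G)\le\rho$. Suppose that $\varepsilon:=n^2\rho u$ is sufficiently small.*

*(a) We have $\ell=G^T(I+E)Gy$ for a symmetric matrix $E=O(\varepsilon)$.*

*(b) Suppose also that $\ell$ has no zero entry and that the growth factor is at most $\rho$. Then $a_k,b_k>0$, and $F'$ and $G'$ are nonsingular. There is a matrix $\widetilde N$ with the zero pattern of $N$ such that, for $\widetilde w:=y-\widetilde Nz$,*

$$F[\widetilde w,\widetilde N]=P_k\operatorname{diag}(a_k,F'),\qquad G[y,\widetilde N]=Q_k\operatorname{diag}(b_k,G'). \tag{4.1}$$

*Here $P_k^TP_k=I+O(\varepsilon)$, $Q_k^TQ_k=I+O(\varepsilon)$, and $P_k=[r/a_k,U_F]+O(\varepsilon)$.*

*Proof.* By (2.2), a perturbation $|\Delta|\le O(nu)|G|$ has the form $O(\varepsilon)G$, and likewise for $F$. Lines 1 and 2 therefore give

$$\ell=G^T(I+E)Gy=F^T(I+E')Fv,\qquad E,E'=O(\varepsilon). \tag{4.2}$$

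We may replace $E$ by a multiple of a reflector that maps $Gy$ to $EGy$. This proves (a).

By (4.2), $\ell^Ty=(1+O(\varepsilon))\|Gy\|^2$ and $|\ell|^T|y|\le2\rho\|Gy\|^2$. The same relations hold with $v$ and $F$ in place of $y$ and $G$. Both computed inner products in Line 2 are thus positive, so $\tau>0$. Their error bounds give

$$\ell^T(y-w)=O(nu)\,|\ell|^T(|y|+|w|). \tag{4.3}$$

We next analyze Line 5. For $i<p$ we have $z_i=(z_{i-1}+h_i)(1+\delta_i)$ with $|\delta_i|\le u$. Put $\pi_i=\prod_{j\le i}(1+\delta_j)$ and $s_i=z_i/\pi_i$. Then $s_i-s_{i-1}=h_i/\pi_{i-1}$. Treat the indices $i\ge p$ in the same way from the other end, with $\pi_i=\prod_{j\ge i}(1+\delta_j)$. With $s_0=s_m=0$, we obtain $\pi_i=1+O(nu)$ and

$$s_j-s_{j-1}=\ell_j(1+\theta_j)(y_j-w_j),\qquad\theta_j=O(nu),\qquad j\ne p .$$

The $m$ differences $s_j-s_{j-1}$ sum to zero. By (4.3) and the choice of $p$,

$$s_p-s_{p-1}=\ell_p(y_p-w_p)+O(n^2u)|\ell_p|(|y_p|+|w_p|).$$

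Distributing the error between $y_p$ and $w_p$, we can write the right-hand side as

$$\ell_p(1+\theta_p)\bigl(y_p-(1+\theta')w_p\bigr),\qquad\theta_p,\theta'=O(n^2u).$$

Define $\widetilde N=\operatorname{diag}(1+\theta_j)^{-1}N\operatorname{diag}(\pi_i)^{-1}$. Then $\widetilde w=y-\widetilde Nz$ is obtained from $w$ by multiplying $w_p$ by $1+\theta'$. Hence

$$|\widetilde N-N|\le O(n^2u)|N|,\qquad|\widetilde w-\tau v|\le O(n^2u)\,\tau|v| . \tag{4.4}$$

The errors made in forming and factoring $FN$ satisfy the hypothesis of (2.2) with constant $O(nu)$. By (4.4), so does $F(\widetilde N-N)$ with constant $O(n^2u)$. It follows that $F'$ is nonsingular and that

$$FNF'^{-1}=U_F+O(\varepsilon),\qquad F\widetilde NF'^{-1}=U_F+O(\varepsilon).$$

By (4.4) and (2.2), $a_k>0$, and both $F\widetilde w/a_k$ and $r/a_k$ equal $Fv/\|Fv\|+O(\varepsilon)$. Since $N^T\ell=0$, equation (4.2) gives $U_F^TFv=O(\varepsilon)\|Fv\|$. These relations prove the claims about $P_k$, which is defined by (4.1). The argument for $Q_k$ is the same, with $Gy$ in place of $Fv$. ∎

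The same matrix $\widetilde N$ occurs in both identities (4.1), and the relation $y=\widetilde w+\widetilde Nz$ holds exactly. For this reason the errors of successive steps only add up.

Let $F_k$, $G_k$, and $y^{(k)}$ be the data at the start of step $k$, and let $\widetilde N_k$ be the matrix of Lemma 5. Define

$$X_1=I,\qquad X_{k+1}=X_k\widetilde N_k,\qquad y_k=X_ky^{(k)},\qquad w_k=y_k-y_{k+1},$$

with $y_{n+1}=0$. Suppose that Lemma 5(b) applies to steps $1,\dots,k-1$ and that $n^3\rho u$ is sufficiently small. Multiplying the identities (4.1) gives

$$\begin{aligned}F_1[w_1,\dots,w_{k-1},X_k]&=\mathcal P_k\operatorname{diag}(a_1,\dots,a_{k-1},F_k),\\ G_1[y_1,\dots,y_{k-1},X_k]&=\mathcal Q_k\operatorname{diag}(b_1,\dots,b_{k-1},G_k).\end{aligned} \tag{4.5}$$

Here $\mathcal P_1=I$ and $\mathcal P_{j+1}=\mathcal P_j\operatorname{diag}(I_{j-1},P_j)$, and $\mathcal Q_j$ is defined in the same way. The singular values of $\mathcal P_k$ and $\mathcal Q_k$ are $1+O(n^3\rho u)$.

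**Theorem 6.** *Suppose that Algorithm 1 does not break down, that every step has growth factor at most $\rho$, and that $n^3\rho u$ is sufficiently small. Then its inputs $F,G$ and its computed outputs $J,P$ satisfy*

$$GF^{-1}=\mathcal QJ\mathcal P^{-1},\qquad P=\mathcal P+O(n^3\rho u),$$

*where $\mathcal P$ and $\mathcal Q$ are within $O(n^3\rho u)$ of orthogonal matrices.*

*Proof.* Take $k=n+1$ in (4.5) and use $w_j=y_j-y_{j+1}$. This gives $GF^{-1}\mathcal P_{n+1}=\mathcal Q_{n+1}J_0$, where $J_0$ is formed from the $a_j$ and $b_j$ without rounding. By the scaling property, $J=D_1J_0D_2^{-1}$ with $D_1,D_2=I+O(nu)$. Set $\mathcal P=\mathcal P_{n+1}D_2^{-1}$ and $\mathcal Q=\mathcal Q_{n+1}D_1^{-1}$.

The algorithm accumulates the product of the matrices $\operatorname{diag}(I,[r/a_k,U_F])$, with rounding error $O(n^2u)$ per factor. Each factor is within $O(n^2\rho u)$ of $\operatorname{diag}(I,P_k)$, which gives the bound on $P$. ∎

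### 4.3 The effect of randomization

We must now bound the growth factor. Regard the computed Cholesky factors as fixed, and define the reference problem

$$A_0=R_A^TR_A,\qquad B_0=R_B^T\Omega R_B,\qquad y_0=R_A^{-1}\xi .$$

It does not depend on $Z$. The first lemma verifies the hypotheses of Lemma 4 for this problem. Its proof adapts the argument of Combes, Germinet, and Klein (2009) for Minami's estimate.

**Lemma 7.** *With probability at least $1-2\delta/3$, the triple $(A_0,B_0,y_0)$ satisfies the gap and component conditions of Lemma 4 with*

$$\gamma=\frac{\delta\eta}{108n^3},\qquad\nu=\frac{\delta}{3n^2}.$$

*Proof.* The eigenvalues of the pencil are those of $H=\sum_i(1+\eta\omega_i)q_iq_i^T$, where the $q_i^T$ are the rows of $R_BR_A^{-1}$. Fix an interval $\mathcal I=[\lambda,(1+3\gamma)\lambda]$ with $\lambda>0$. Let $\Pi$ be the spectral projector of $H$ for $\mathcal I$, and let $W$ be its rank. Then

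$$W\le\frac{\operatorname{trace}(H\Pi)}{\lambda}\le\frac2\lambda\sum_iq_i^T\Pi q_i .$$

As $\omega_i$ alone varies, the ordered eigenvalues are nondecreasing. By interlacing, they sweep intervals with disjoint interiors. For almost every $\omega_i$, the derivatives of those in $\mathcal I$ sum to $\eta\,q_i^T\Pi q_i$. Therefore $\int_0^1q_i^T\Pi q_i\,d\omega_i\le3\gamma\lambda/\eta$, and $\mathbb EW\le6n\gamma/\eta$.

Let $W_i$ be the value of $W$ when $\omega_i$ is replaced by an independent copy. Interlacing gives $W-1\le W_i$. Since $W_i$ is independent of $\omega_i$ and has the distribution of $W$,

$$\mathbb E\,W(W-1)\le\frac2\lambda\sum_i\mathbb E\bigl[W_i\,q_i^T\Pi q_i\bigr]\le\Bigl(\frac{6n\gamma}\eta\Bigr)^2 .$$

Thus $W\ge2$ has probability at most $18n^2\gamma^2/\eta^2$.

The $j$th eigenvalue of $H$ lies in $[\lambda_j^0,(1+\eta)\lambda_j^0]$, where $\lambda_j^0$ is its value for $\omega=0$. Two eigenvalues within a factor $1+\gamma$ of each other therefore lie in an interval $\mathcal I$ with $\lambda=\lambda_j^0(1+i\gamma)$, for some $j$ and some integer $0\le i\le\eta/\gamma$. There are at most $2n\eta/\gamma$ such intervals. The gap condition fails with probability at most $36n^3\gamma/\eta=\delta/3$.

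Given $\Omega$, each $c_i$ is the inner product of $\xi$ with a fixed unit vector, which has an entry of modulus at least $n^{-1/2}$. Hence $|c_i|\le\nu\sqrt n$ has probability at most $n\nu$. As $\|c\|=\|\xi\|\le\sqrt n$, the component condition fails with probability at most $n^2\nu=\delta/3$. ∎

We turn to $Z$. Let $D_A=\operatorname{diag}(\alpha_i)$ and $D_B=\operatorname{diag}(\beta_i)$. Then

$$Z_A:=D_AZD_A^{-1}=I+[\zeta_{ij}\min\{1,d_j/d_i\}],\qquad Z_B:=D_BZD_B^{-1}=I+[\zeta_{ij}\min\{1,d_i/d_j\}].$$

Both matrices are diagonally dominant and within $1/4$ of $I$ in the 2-norm. The entries of $Z_A$ above the diagonal, and those of $Z_B$ below it, are the $\zeta_{ij}$ themselves.

Let $\mathcal S\subset\mathbb R^n$ have dimension $m\ge1$. For $0\le j\le m$, let $L_j'$ consist of the first $j$ rows of $D_AZ$, and let $L_j''$ consist of the last $m-j$ rows of $D_BZ$. For $0<\sigma\le1$, we call $\mathcal S$ *$\sigma$-transversal* if for every such $j$ there is $s>0$ with

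$$\|L_j'x\|+s^{-1}\|L_j''x\|\ge\sigma\|x\|_s\quad\text{for all }x\in\mathcal S,\qquad\text{where }\|x\|_s:=\|D_Ax\|+s^{-1}\|D_Bx\|. \tag{4.6}$$

For every $x\in\mathbb R^n$ we have $\|L_j'x\|\le\frac54\|D_Ax\|$ and $\|L_j''x\|\le\frac54\|D_Bx\|$.

**Lemma 8.** *Let $\mathcal S$ be $\sigma$-transversal and of dimension $m$.*

*(a) No nonzero $x\in\mathcal S$ has $Zx$ supported in $n-m$ consecutive positions.*

*(b) Let the columns of $X$ be a basis of $\mathcal S$, and let column $i$ of $ZX$ be supported in positions $i,\dots,i+n-m$ for every $i$. Then $\chi(D_AX),\chi(D_BX)\le5n/(2\sigma)$.*

*(c) If $\|D_A(T-I)D_A^{-1}\|$ and $\|D_B(T-I)D_B^{-1}\|$ are at most $\sigma/4$, then $T\mathcal S$ is $\sigma/2$-transversal.*

*Proof.* If $Zx$ is supported in positions $j+1,\dots,j+n-m$, the left-hand side of (4.6) vanishes. This proves (a).

For (b), let $x=Xc$ and $x^{(j)}=\sum_{i\le j}c_iXe_i$. The support condition gives $L_j''x^{(j)}=0$ and $L_j'(x-x^{(j)})=0$. Applying (4.6) to $x^{(j)}$ and to $x-x^{(j)}$ yields

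$$\sigma\|D_Ax^{(j)}\|\le\|L_j'x\|\le\tfrac54\|D_Ax\|,\qquad\sigma\|D_B(x-x^{(j)})\|\le\|L_j''x\|\le\tfrac54\|D_Bx\| .$$

Now use $c_jXe_j=x^{(j)}-x^{(j-1)}$ and sum over $j$.

For (c), the left-hand side of (4.6) at $Tx$ is at least $(\sigma-\frac5{16}\sigma)\|x\|_s$, while $\|Tx\|_s\le\frac54\|x\|_s$. ∎

The following bound does not depend on $D_A$ or $D_B$. This is what removes the grading from the final result.

**Lemma 9.** *A fixed subspace $\mathcal S$ fails to be $\sigma$-transversal with probability at most $64n^4\sqrt\sigma$.*

*Proof.* Put $t=2\sqrt{n\sigma}$. We may assume that $t<1/2$, since otherwise the bound exceeds 1. Fix $j$, and write $L'=L_j'$ and $L''=L_j''$. Their $m$ rows come from distinct rows of $Z$ and are therefore independent.

*One row.* Let $i\le j$. Let $x\ne0$ be a vector determined by the rows of $Z$ other than the $i$th, and annihilated by the rows of $L'$ other than the $i$th. We claim that

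$$\mathbb P\bigl(|(L'x)_i|\le t\|D_Ax\|\bigr)\le8n^{3/2}t . \tag{4.7}$$

Normalize $q=D_Ax$ to unit length. If $(q_{j+1},\dots,q_n)$ has norm at most $1/2$, then $|(L'x)_i|=\|L'x\|\ge\frac{\sqrt3}2-\frac14>t$. Otherwise $|q_l|\ge1/(2\sqrt n)$ for some $l>j$. The variable $\zeta_{il}$ has density $2n$ and occurs in $(L'x)_i=(Z_Aq)_i$ with coefficient $q_l$, which proves (4.7). The same bound holds for $L''$ and $D_B$, by using the entries of $Z_B$ below the diagonal.

*Splitting the subspace.* Choose a basis of $\mathcal S$ that is orthogonal for both $D_A^2$ and $D_B^2$, ordered by increasing ratio $\|D_Bx\|/\|D_Ax\|$. Let $\mathcal S'$ be spanned by the first $j$ vectors and $\mathcal S''$ by the others. There is $s>0$ such that the ratio is at most $s$ on $\mathcal S'$ and at least $s$ on $\mathcal S''$.

For each row of $L'$, choose a nonzero vector in $\mathcal S'$ that is annihilated by the other $j-1$ rows and depends only on them. Do the same for $L''$ and $\mathcal S''$. If none of the corresponding $m$ events (4.7) occurs, these vectors form bases of $\mathcal S'$ and $\mathcal S''$. Expanding in them gives

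$$\|D_Ax'\|\le\frac{\sqrt n}t\|L'x'\|\quad(x'\in\mathcal S'),\qquad\|D_Bx''\|\le\frac{\sqrt n}t\|L''x''\|\quad(x''\in\mathcal S'').$$

Suppose that $x=x'+x''\in\mathcal S$ satisfies $L''x=0$. Then $\|L''x''\|=\|L''x'\|\le\frac54\|D_Bx'\|$, and $\|D_Bx'\|\le s\|D_Ax'\|\le s\|D_Ax\|$. Combining these bounds, and arguing symmetrically when $L'x=0$, we get

$$\|x\|_s\le\frac{4\sqrt n}t\|D_Ax\|\ \text{ if } L''x=0,\qquad\|x\|_s\le\frac{4\sqrt n}{t}\,s^{-1}\|D_Bx\|\ \text{ if } L'x=0 . \tag{4.8}$$

*The whole subspace.* Let $l_1,\dots,l_m$ be the linear functionals given by the rows of $L'$ and $s^{-1}L''$. For each $i$, choose a nonzero $x_i\in\mathcal S$ that is annihilated by the other $m-1$ functionals and depends only on them. Exclude the $m$ events (4.7) for these vectors as well. Then (4.8) gives $|l_i(x_i)|\ge t^2\|x_i\|_s/(4\sqrt n)$.

Every $x\in\mathcal S$ equals $\sum_il_i(x)x_i/l_i(x_i)$. Hence

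$$\|x\|_s\le\frac{4n}{t^2}\bigl(\|L'x\|+s^{-1}\|L''x\|\bigr),$$

which is (4.6). Over all $j$ we have excluded at most $4n^2$ events, of total probability at most $32n^{7/2}t=64n^4\sqrt\sigma$. ∎

### 4.4 Rounding error analysis of Algorithm 2

Lemma 9 cannot be applied directly to the subspaces that the algorithm visits, because they depend on $Z$ through the rounding errors. We use the backward error of the steps already completed, together with Lemma 4, to compare them with the reference subspaces.

*Proof of Theorem 1.* Set

$$\sigma=\Bigl(\frac{\delta}{192n^5}\Bigr)^2,\qquad K=\frac{5n}\sigma,\qquad\rho=8\sqrt{n\kappa}\,K^2,\qquad\varepsilon=n^3\rho u .$$

The implied constants below do not depend on $C_0$. We have $\varepsilon+n^2\kappa u=O(\eta/C_0)$, so both terms are sufficiently small when $C_0$ is large. In particular, the Cholesky factorizations succeed.

Apply Lemma 7. Then apply Lemma 9, conditionally on $\Omega$ and $\xi$, to the $n$ subspaces $\mathcal S_k(A_0,B_0,y_0)$. With probability at least $1-\delta$, the conclusion of Lemma 7 holds and all these subspaces are $\sigma$-transversal. We assume this from now on. The rest of the proof is deterministic.

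*Nearby problems.* In the Loewner order, $\kappa^{-1}D_A^2\le A\le4nD_A^2$. Every $\widehat A$ between $A/4$ and $4A$ therefore satisfies

$$\frac{\|D_Ax\|}{2\sqrt\kappa}\le\|x\|_{\widehat A}\le4\sqrt n\,\|D_Ax\| . \tag{4.9}$$

The same holds for $B$ and $D_B$.

Call a triple $(\widehat A,\widehat B,\widehat y)$ *nearby* if

$$\widehat A\approx_{O(\varepsilon)}A_0,\qquad\widehat B\approx_{O(\varepsilon)}B_0,\qquad\|\widehat y-y_0\|_{A_0}=O(\varepsilon)\|y_0\|_{A_0}.$$

By (4.9), the matrix $T$ that Lemma 4 provides for such a triple has both norms in Lemma 8(c) bounded by

$$O\Bigl(\sqrt{n\kappa}\,\frac{n^4\varepsilon}{\gamma\nu}\Bigr)=O\Bigl(\frac{n^{15}\kappa u}{\sigma^2\delta^2\eta}\Bigr)=O\Bigl(\frac{\sigma}{C_0}\Bigr).$$

This estimate also verifies the smallness hypothesis of Lemma 4. For $C_0$ large we conclude:

> (∗) For every nearby triple, $\widehat y$ is cyclic and $\mathcal S_k(\widehat A,\widehat B,\widehat y)$ is $\sigma/2$-transversal for $1\le k\le n$.

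*The preparation.* Gaussian elimination without pivoting commutes with diagonal scaling. The solves in Line 5 may thus be analyzed as solves with the diagonally dominant, well-conditioned matrices $Z_A$ and $Z_B$. By Section 4.1, $(U_AF_1Z-R_A)D_A^{-1}=O(n^4u)$, and similarly for $G_1$. Using (4.9), we obtain

$$U_AF_1Z=(I+O(\varepsilon))R_A,\qquad U_BG_1Z=(I+O(\varepsilon))\Omega^{1/2}R_B . \tag{4.10}$$

The bounds for the triangular solve and the product in Line 6 likewise give $\|Z^{-1}y_1-y_0\|_{A_0}=O(\varepsilon)\|y_0\|_{A_0}$.

*Induction on the steps.* We show that no step breaks down and that each has growth factor at most $\rho$. Assume this for steps $1,\dots,k-1$, so that (4.5) holds. Let a bar denote multiplication by $Z^{-1}$, and put

$$\widehat F=\mathcal P_k^{-1}F_1Z,\qquad\widehat G=\mathcal Q_k^{-1}G_1Z,\qquad\widehat A=\widehat F^T\widehat F,\qquad\widehat B=\widehat G^T\operatorname{diag}(I_{k-1},I+E)\widehat G,$$

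where $E=O(\varepsilon)$ is a symmetric matrix to be chosen. By (4.10), the triple $(\widehat A,\widehat B,\bar y_1)$ is nearby, with constants independent of $k$.

Let $j<k$. By (4.5), the vectors $\bar w_1,\dots,\bar w_j$ span the $\widehat A$-orthogonal complement of the range of $\bar X_{j+1}$. The vectors $\bar y_1,\dots,\bar y_j$ span its $\widehat B$-orthogonal complement. Hence

$$\widehat A^{-1}\widehat B\operatorname{span}\{\bar y_1,\dots,\bar y_j\}=\operatorname{span}\{\bar w_1,\dots,\bar w_j\}\subset\operatorname{span}\{\bar y_1,\dots,\bar y_{j+1}\}.$$

As $\bar y_1$ is cyclic by (∗), it follows that

$$\mathcal K_j(\widehat A,\widehat B,\bar y_1)=\operatorname{span}\{\bar y_1,\dots,\bar y_j\},\qquad j\le k . \tag{4.11}$$

In particular, $y^{(k)}\ne0$ and the range of $\bar X_k$ is $\mathcal S_k(\widehat A,\widehat B,\bar y_1)$.

First take $E=0$. Since $X_k$ is a product of $k-1$ lower bidiagonal matrices, its column $i$ is supported in positions $i,\dots,i+k-1$. By (∗) and Lemma 8(b), $\chi(D_A\bar X_k)$ and $\chi(D_B\bar X_k)$ are at most $K$. By (4.5), $\|F_kx\|=\|\widehat F\bar X_kx\|$ and $\|G_kx\|=\|\widehat G\bar X_kx\|$. Thus (2.3) and (4.9) give

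$$\chi(F_k),\ \chi(G_k)\le8\sqrt{n\kappa}\,K\le\rho .$$

Lemma 5(a) now applies. It shows that $\ell\ne0$, which completes the induction step when $k=n$.

For $k<n$, take $E$ to be the matrix in Lemma 5(a). Then $\bar X_k^T\widehat B\bar y_k=\ell$. By (4.11),

$$\bar X_k\ker\ell^T=\mathcal S_{k+1}(\widehat A,\widehat B,\bar y_1),$$

and this subspace is $\sigma/2$-transversal by (∗). If $\ell_i$ were zero, the subspace would contain $\bar X_ke_i$. But $X_ke_i$ is supported in $k$ consecutive positions, which contradicts Lemma 8(a). So there is no breakdown.

The basis $\bar X_kN$ satisfies the support condition of Lemma 8(b), so $\chi(D_A\bar X_kN)$ and $\chi(D_B\bar X_kN)$ are at most $K$. Applying (2.3) and then (2.1), we get

$$\chi(F_k,N)\le8\sqrt{n\kappa}\,\chi(D_A\bar X_k,N)\le8\sqrt{n\kappa}\,K^2=\rho .$$

The same bound holds for $G_k$. The induction is complete.

*Parts (a) and (b).* Take $\mathcal P$ and $\mathcal Q$ from Theorem 6, and define $\widetilde P$ by $\widetilde P^TR_A=\mathcal P^{-1}F_1Z$. Then $J\widetilde P^TR_A=\mathcal Q^{-1}G_1Z$. By (4.10), $\widetilde P$ is within $O(\varepsilon)$ of $U_A\mathcal P$, and hence of the returned matrix $P$. Moreover, $\widetilde A\approx_{O(\varepsilon)}A_0$ and $\widetilde B\approx_{O(\varepsilon)}B_0$.

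The factor $\Omega$ contributes a relative perturbation of at most $\eta$, and the Cholesky factorizations contribute $O(n^2\kappa u)$. This proves (a) for $C_0$ large. The matrix $\widetilde A^{-1}\widetilde B$ is similar to $J^TJ$, so (b) follows from Lemma 3.

*Part (c).* We have $\varphi(\widetilde A,\widetilde B)=R_A^T\widetilde Pf(J^TJ)\widetilde P^TR_A$. Part (a) therefore gives

$$A^{-1/2}\bigl(S-\varphi(\widetilde A,\widetilde B)\bigr)A^{-1/2}=O(\eta L).$$

Use the notation of Lemma 3, and put $t=(\lambda_i/\widetilde\lambda_j)^{1/2}$. The hypothesis on $f$ gives

$$|f(\lambda_i)-f(\widetilde\lambda_j)|\le2L\min\{1,|\log t|\}\le4L|1-t| .$$

By (3.1), every entry of $f(\Lambda)M-Mf(\widetilde\Lambda)$ is $O(\eta L)$. Consequently,

$$V^T\varphi(\widetilde A,\widetilde B)V=M^{-T}f(\widetilde\Lambda)M^{-1}=f(\Lambda)+O(n\eta L).$$

Since $V^T\varphi(A,B)V=f(\Lambda)$ and $A^{1/2}V$ is orthogonal, (c) follows. ∎

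## 5 Conclusions

A real pencil with two positive definite coefficients can be reduced to bidiagonal form by a direct randomized algorithm of cubic cost. With probability at least $1-\delta$, the backward error exceeds the bound for the Cholesky factorization by a factor polynomial in $n$ and $1/\delta$. The dependence on unscaled condition numbers that separates tridiagonalization from Jacobi's method is therefore avoidable, provided that the condensed form is kept factored.

The result is theoretical, and we report no numerical experiments. The main open problem is to determine the typical size of the growth factor in Theorem 6, which we expect to be far below our bound. We also do not know whether the random congruence can be replaced by a deterministic pivoting rule of cubic total cost, or whether the perturbation $\Omega$ is needed. Finally, the construction uses the definiteness of both forms, so an indefinite $B$ would require a different argument.
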